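\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathbb{X}}
\newcommand{\hXset}{\hat{\mathbb{X}}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Vset}{\mathbb{V}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof of the Plug-and-Play Synthesis Theorem\\
for Decentralized Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider state-coupled linear subsystems with zonotopic state constraints
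and locally stabilizing gains. Riverso, Farina and Ferrari-Trecate proved that
one scalar inequality per subsystem makes the collective closed-loop matrix
Schur and yields tightened state constraints for tube-based Model Predictive
Control (MPC), while a second local inequality yields tightened input
constraints. We give an elementary proof of this theorem, with the same
hypotheses and constants. The estimate needed for tightening the state
constraints, applied to the real part of an eigenvector, already proves
stability. No result on Metzler matrices, small gains or system expansions is
used. We also prove the accompanying closed-loop theorem, whose Lyapunov
stability part uses, as in the original proof, tubes with the origin in their
interior.
\end{abstract}

\section{Introduction}

A decentralized controller can be designed in a Plug-and-Play (P\&P) fashion
when stability of the whole plant follows from tests that each subsystem runs
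on its own data and on those of its neighbors. For constrained linear systems,
Riverso, Farina and Ferrari-Trecate \cite{RFF12,RFF13} obtained such tests for
a scheme built on tube-based MPC \cite{MSR05}. Their main result is the
synthesis theorem \cite[Theorem~2]{RFF12}, on which the design algorithm and
the P\&P operations rest. Throughout, numbering and comparisons refer to the
report \cite{RFF12}.

The proof in \cite{RFF12} treats stability and constraint tightening by
separate methods. For stability, it forms a matrix of gains, shows that it is
Schur through two lemmas on Metzler matrices, applies the small-gain theorem
for networks \cite{DRW07} to an expanded system, and returns to the plant by
the inclusion principle \cite{Lun92}. For tightening, it bounds support
functions of the invariant sets studied in \cite{KG98,RKKM05}. The same route
is taken for state estimation in \cite{RFSF13}.

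The closest later work we know is by Hernandez, Baldivieso and Trodden
\cite{HBT17}, to whom the idea that admissible tubes should by themselves
force collective stability is due. Their Theorem~14 is argued by showing that
the product of the tubes is invariant and then inferring that the collective
matrix is Schur. The last step needs more than invariance, since the identity
matrix leaves every set invariant. That argument therefore cannot replace the
one in \cite{RFF12} as it stands.

In this paper we derive stability and state tightening from one estimate: the
accumulated effect of admissible neighbors on a subsystem lies strictly inside
its state constraints.
\begin{enumerate}[(i)]
\item An eigenvalue of modulus at least one would produce such an accumulated
effect on the boundary of the constraints. Hence the collective matrix is
Schur.
\item The margin left by the estimate accommodates the tightened constraint
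set.
\end{enumerate}
The stability part thus becomes one paragraph, and the whole proof uses only
the geometric series of a Schur matrix and elementary norm inequalities.

The ingredients are classical. Normalizing an eigenvector at its largest
coordinate is Gershgorin's device; see \cite{FV62} for its block and resolvent
forms. The series describing the minimal invariant set is from \cite{KG98}.
The tightening inequalities are those of \cite{RFF12}, which we rederive in
shorter form. Our contribution is to obtain the stability claim directly from
them.

Section~\ref{sec:model} recalls the control scheme and
Section~\ref{sec:synthesis} states the synthesis theorem.
Section~\ref{sec:examples} gives two examples and
Section~\ref{sec:conclusions} concludes. The proof of the synthesis theorem is
Appendix~\ref{app:main}, which is independent of the other appendices.

\textbf{Notation.} We write $a:b=\{a,\ldots,b\}$, $\oplus$ for the Minkowski
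sum, $G^\flat$ for the pseudo-inverse of $G$ and $\mbf 1$ for a vector of ones.
A matrix is Schur if all its eigenvalues have modulus less than one. The norm
$\nrm{G}$ is the largest absolute row sum of $G$. For a row vector it is the
sum of the moduli of the entries, so that
\begin{equation}\label{eq:support}
\max_{\nrm{d}\le l}c^T\Xi d=l\,\nrm{c^T\Xi}.
\end{equation}
A nonempty set $\Zset$ is Robust Positively Invariant (RPI) for $z^+=Fz+w$,
$w\in\Wset$, if $F\Zset\oplus\Wset\subseteq\Zset$. The minimal RPI set
$\underline\Zset$ is the closed RPI set contained in all closed RPI sets. A
$\delta$-outer approximation of it is an RPI set whose points all have the form
$z+\sigma$ with $z\in\underline\Zset$ and $\|\sigma\|_2<\delta$.

\section{Tube-based MPC of coupled linear subsystems}\label{sec:model}

The setting is that of \cite{RFF12}. The plant $\mbf x^+=\mbf{Ax}+\mbf{Bu}$
consists of the subsystems
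\begin{equation}\label{eq:subsystem}
x_{[i]}^+=A_{ii}x_{[i]}+B_iu_{[i]}+w_{[i]},\qquad
w_{[i]}=\sum_{j\in\NN_i}A_{ij}x_{[j]},\qquad i\in\MM=1:M,
\end{equation}
with real matrices, neighbor sets $\NN_i=\{j\ne i:A_{ij}\ne0\}$ and constraints
$x_{[i]}\in\Xset_i\subset\Rset^{n_i}$, $u_{[i]}\in\Uset_i\subset\Rset^{m_i}$.
Subsystem $i$ applies the input
\begin{equation}\label{eq:control}
u_{[i]}=v_{[i]}+K_i(x_{[i]}-\bar x_{[i]}),
\end{equation}
where $\bar x_{[i]}$ and $v_{[i]}$ come from the local MPC problem defined
below. With $\mbf K=\diag(K_1,\ldots,K_M)$ and $\mbf F=\mbf A+\mbf{BK}$, the
closed loop is
\begin{equation}\label{eq:closedloop}
\mbf x^+=\mbf{Fx}+\mbf B(\mbf v-\mbf K\bar{\mbf x}).
\end{equation}
The diagonal blocks of $\mbf F$ are $F_i=A_{ii}+B_iK_i$ and the other blocks
are the $A_{ij}$.

\begin{assum}\label{ass:schur}
(i) Every $F_i$ is Schur. (ii) $\mbf F$ is Schur.
\end{assum}

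\begin{assum}\label{ass:shapes}
The constraint sets and their tightened versions have the form
\begin{align*}
\Xset_i&=\{x:\FF_ix\le\mbf 1\}=\{\Xi_id:\nrm d\le1\},\\
\hXset_i&=\{x:\hat\FF_ix\le\hat l_i\mbf 1\}
         =\{\hat\Xi_id:\nrm d\le\hat l_i\},\\
\Uset_i&=\{u:h_{i,r}^Tu\le1,\ r\in1:r_{u_i}\},\\
\Vset_i&=\{v:h_{i,r}^Tv\le1-l_{v_{i,r}},\ r\in1:r_{u_i}\}.
\end{align*}
Here $\FF_i$ has rank $n_i$ and nonzero rows $f_{i,r}^T$, $r\in1:\bar r_i$. The
parameters $\hat l_i$ and $l_{v_{i,r}}$ are nonnegative, and $\Uset_i$,
$\Vset_i$ are polytopes with the origin in their interior.
\end{assum}

Let $\underline\Zset_i$ be the minimal RPI set for
\begin{equation}\label{eq:error}
z^+=F_iz+w,\qquad w\in\Wset_i=\bigoplus_{j\in\NN_i}A_{ij}\Xset_j.
\end{equation}
The tube $\Zset_i(\delta_i)$ is any $\delta_i$-outer approximation of
$\underline\Zset_i$.

\begin{assum}\label{ass:tight}
For each $i\in\MM$, the number $\delta_i>0$ and the sets $\hXset_i$, $\Vset_i$
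are such that
\begin{align}
\hXset_i\oplus\Zset_i(\delta_i)&\subseteq\Xset_i,\label{eq:stateincl}\\
\Vset_i\oplus K_i\Zset_i(\delta_i)&\subseteq\Uset_i.\label{eq:inputincl}
\end{align}
\end{assum}

Fix a horizon $N_i\ge1$, a nonempty terminal set $\hXset_{f_i}$ and nonnegative
costs $\ell_i$, $V_{f_i}$. A \emph{plan} $p$ for subsystem $i$ is a trajectory
of $\hat x(k+1)=A_{ii}\hat x(k)+B_iv(k)$ with $\hat x(k)\in\hXset_i$ and
$v(k)\in\Vset_i$ for $k\in0:N_i-1$, and with $\hat x(N_i)\in\hXset_{f_i}$. Its
cost is
\[
J_i(p)=\sum_{k=0}^{N_i-1}\ell_i(\hat x(k),v(k))+V_{f_i}(\hat x(N_i)).
\]
The plan is \emph{feasible at} $x_{[i]}$ if
$x_{[i]}-\hat x(0)\in\Zset_i(\delta_i)$. Let $\Xset_i^N$ be the set of points
of $\Xset_i$ at which some plan is feasible, and let
$\Xset^N=\prod_i\Xset_i^N$. In \eqref{eq:control}, $(\bar x_{[i]},v_{[i]})$ is
the initial pair $(\hat x(0),v(0))$ of a feasible plan of least cost. As in
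\cite{RFF12}, this definition presupposes that the minimum is attained.

\begin{assum}\label{ass:mpc}
For each $i\in\MM$, $\ell_i(0,0)=0$ and $\ell_i(x,v)$ is bounded below by a
$\mathcal K_\infty$ function of $\|(x,v)\|_2$. Moreover,
$\hXset_{f_i}\subseteq\hXset_i$ and there is a map
$\kappa_i^{aux}:\hXset_{f_i}\to\Vset_i$ such that, for $x\in\hXset_{f_i}$ and
$x^+=A_{ii}x+B_i\kappa_i^{aux}(x)$,
\[
x^+\in\hXset_{f_i},\qquad
V_{f_i}(x^+)+\ell_i(x,\kappa_i^{aux}(x))\le V_{f_i}(x).
\]
\end{assum}

These assumptions give the following closed-loop guarantees, proved in
Appendix~\ref{app:closed}.

\begin{thm}[{cf.\ \cite[Theorem~1]{RFF12}}]\label{thm:closed}
Under Assumptions~\ref{ass:schur}--\ref{ass:mpc}:
\begin{enumerate}[(i)]
\item every trajectory of \eqref{eq:closedloop} starting in $\Xset^N$ stays in
$\Xset^N$, satisfies the state and input constraints, and tends to the origin;
\item if each $\Zset_i(\delta_i)$ has the origin in its interior, the origin is
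asymptotically stable and $\Xset^N$ is a region of attraction.
\end{enumerate}
\end{thm}

The interior condition does not appear in the statement in \cite{RFF12}, whose
proof uses it and regards it as automatic. Section~\ref{sec:thin} shows that it
cannot simply be omitted. It can be met for every $\delta_i>0$, by taking
\[
\Zset_i(\delta_i)=\underline\Zset_i\oplus
\{z:\|F_i^kz\|_2\le\delta_i/2\text{ for all }k\ge0\}.
\]
Indeed, $0\in\underline\Zset_i$ and the second summand is an $F_i$-invariant
neighborhood of the origin. The condition plays no role in the synthesis
theorem.

\section{Local tests for controller synthesis}\label{sec:synthesis}

The design problem is to verify Assumptions~\ref{ass:schur}(ii) and
\ref{ass:tight} from local data, once the shape of the tightened state
constraints has been chosen.

\begin{assum}\label{ass:given}
The matrices $\hat\FF_i$ and $\hat\Xi_i$ are fixed, while $\hat l_i$ and
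$l_{v_{i,r}}$ are design parameters.
\end{assum}

For $\hat l_i>0$ the set $\hXset_i$ is a neighborhood of the origin. Hence
$\hat\Xi_i$ has rank $n_i$ and $f_{i,r}^T\hat\Xi_i\ne0$. Define
\begin{equation}\label{eq:alpha}
\alpha_i=\sum_{j\in\NN_i}\sum_{k=0}^\infty\nrm{\FF_iF_i^kA_{ij}\FF_j^\flat},
\qquad
s_{i,r}=\sum_{j\in\NN_i}\sum_{k=0}^\infty\nrm{f_{i,r}^TF_i^kA_{ij}\Xi_j}.
\end{equation}

\begin{thm}[{\cite[Theorem~2]{RFF12}}]\label{thm:main}
Suppose that Assumptions~\ref{ass:schur}(i), \ref{ass:shapes} and
\ref{ass:given} hold and that $\alpha_i<1$ for all $i\in\MM$.
\begin{enumerate}[(i)]
\item The matrix $\mbf F$ is Schur.
\item For each $i\in\MM$ there is $\delta_i>0$ such that
\begin{equation}\label{eq:L}
\hat L_i=\min_{r\in1:\bar r_i}
\frac{1-s_{i,r}-\nrm{f_{i,r}^T}\delta_i}{\nrm{f_{i,r}^T\hat\Xi_i}}>0.
\end{equation}
For any such $\delta_i$ and any $\hat l_i\in(0,\hat L_i]$, inclusion
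\eqref{eq:stateincl} holds.
\item Let $\delta_i$ satisfy \eqref{eq:L}, and suppose that
\begin{equation}\label{eq:beta}
\hat l_{v_{i,r}}(\delta_i)=\sup_{z\in\Zset_i(\delta_i)}h_{i,r}^TK_iz<1
\qquad\text{for all }r\in1:r_{u_i}.
\end{equation}
Then $l_{v_{i,r}}=\hat l_{v_{i,r}}(\delta_i)$ defines a set $\Vset_i$ as in
Assumption~\ref{ass:shapes}, and inclusion \eqref{eq:inputincl} holds.
\end{enumerate}
\end{thm}

The proof, in Appendix~\ref{app:main}, uses $\alpha_i$ only as an upper bound
for the numbers $s_{i,r}$. This has the following consequence, checked in
Appendix~\ref{app:prop}.

\begin{prop}\label{prop:exact}
Under Assumptions~\ref{ass:schur}(i), \ref{ass:shapes} and \ref{ass:given}, the
conclusions of Theorem~\ref{thm:main} hold whenever $s_{i,r}<1$ for all $i$ and
$r$. This condition is also necessary for \eqref{eq:stateincl} to hold with
$\hat l_i>0$ for all $i$. In particular, such inclusions imply that $\mbf F$ is
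Schur.
\end{prop}

The last assertion is the implication put forward in \cite{HBT17}, in the case
of state coupling, zonotopic constraints and tubes strictly inside the
constraints.

\section{Examples}\label{sec:examples}

\subsection{The two local tests}
Take $M=2$, $\Xset_i=[-1,1]^2$, $\Xi_i=I$ and
\[
\FF_i=\begin{bmatrix}I\\-I\end{bmatrix},\qquad
F_i=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
A_{12}=A_{21}=\begin{bmatrix}a&0\\0&0\end{bmatrix},\qquad a>0.
\]
Only $k=0,1$ contribute to \eqref{eq:alpha}, and one finds $\alpha_i=2a$ and
$s_{i,r}=a$. The eigenvalues of $\mbf F$ are $a,-a,0,0$. Thus
Theorem~\ref{thm:main} applies for $a<1/2$, while Proposition~\ref{prop:exact}
covers the whole stability range $a<1$ of this example.

\subsection{A tube with empty interior}\label{sec:thin}
Take the single scalar system $x^+=u$ with $K=0$, $\Zset(\delta)=\{0\}$,
$\Xset=\Uset=[-2,2]$ and $\hXset=\Vset=[-1,1]$. Let $N=2$, $\hXset_f=\{0\}$,
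$V_f=0$ and $\kappa^{aux}=0$. Put $\ell(x,v)=|x|+|v|$ if $x\in\{0,1\}$ or
$v=1$, and $\ell(x,v)=|x|+|v|+3$ otherwise.
Assumptions~\ref{ass:schur}--\ref{ass:mpc} hold. At a state with $0<|x|<1$, the
feasible plan with $v(0)=1$ costs $|x|+2$ and every other one costs at least
$|x|+3$. Arbitrarily small states are therefore sent to $1$, and the origin is
not Lyapunov stable.

\section{Conclusions}\label{sec:conclusions}

For locally stabilized subsystems with zonotopic state constraints, the
stability claim and the state tightening in the synthesis theorem of
\cite{RFF12} follow from the same local bound. The proof also shows that the
test $\alpha_i<1$ can be replaced by $\max_rs_{i,r}<1$. The latter needs no
additional data, since the numbers $s_{i,r}$ already enter \eqref{eq:L}.

\appendix

\section{Proof of Theorem~\ref{thm:closed}}\label{app:closed}

We use the standard shift argument of tube-based MPC \cite{MSR05,RFF12}. Given
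a plan $p$, form $p^+$ by deleting its first step and appending a step with
input $\kappa_i^{aux}(\hat x(N_i))$. By Assumption~\ref{ass:mpc}, $p^+$ is a
plan and
\begin{equation}\label{eq:shift}
J_i(p^+)\le J_i(p)-\ell_i(\hat x(0),v(0)).
\end{equation}
Suppose that plans $p_t$ satisfy $J_i(p_{t+1})\le J_i(p_t^+)$ for all $t\ge0$.
By \eqref{eq:shift}, their initial stage costs have sum at most $J_i(p_0)$, so
their initial pairs tend to zero.

(i) Let $\mbf x\in\Xset^N$, let $p$ be the plan chosen by subsystem $i$, and
put $z=x_{[i]}-\hat x(0)\in\Zset_i(\delta_i)$. Then $u_{[i]}\in\Uset_i$ by
\eqref{eq:inputincl}. Since $w_{[i]}\in\Wset_i$,
\[
x_{[i]}^+-\hat x(1)=F_iz+w_{[i]}\in\Zset_i(\delta_i).
\]
Thus $p^+$ is feasible at $x_{[i]}^+$, and $x_{[i]}^+\in\Xset_i$ by
\eqref{eq:stateincl}. By induction the state stays in $\Xset^N$ and all
constraints hold. The plans chosen at successive times satisfy
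$J_i(p_{t+1})\le J_i(p_t^+)$ by optimality, so $(\bar{\mbf x},\mbf v)\to0$. As
$\mbf F$ is Schur, \eqref{eq:closedloop} gives $\mbf x\to0$.

(ii) Let $x_{[i]}$ be interior to $\Zset_i(\delta_i)$. The repeated shifts of
any plan have initial states tending to zero, so they are eventually feasible
at $x_{[i]}$. Plans exist, since $\kappa_i^{aux}$ generates one from any point
of $\hXset_{f_i}$. With \eqref{eq:stateincl}, this gives
$x_{[i]}\in\Xset_i^N$. Now shift a plan that is optimal at $x_{[i]}$. A
feasible shift cannot cost less, so \eqref{eq:shift} forces
$(\bar x_{[i]},v_{[i]})=0$. Hence \eqref{eq:closedloop} coincides with
$\mbf x^+=\mbf{Fx}$ on a neighborhood of the origin, which is therefore
Lyapunov stable. Attractivity is part (i). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\Sset_i$ be the set of all sums
\begin{equation}\label{eq:series}
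z=\sum_{k=0}^\infty F_i^k\sum_{j\in\NN_i}A_{ij}x_{[j]}(k),\qquad
x_{[j]}(k)\in\Xset_j.
\end{equation}
They converge because $F_i$ is Schur and the sets $\Xset_j$ are bounded. We have
\begin{equation}\label{eq:key}
f_{i,r}^Tz\le s_{i,r}\le\alpha_i<1\qquad
\text{for all }z\in\Sset_i,\ r\in1:\bar r_i.
\end{equation}
The first inequality is \eqref{eq:support} applied to each term. For the
second, $\FF_j^\flat\FF_j=I$ by the rank assumption, and
$\nrm{\FF_j\Xi_j}\le1$ by \eqref{eq:support} and the two descriptions of
$\Xset_j$. Therefore
\[
\nrm{f_{i,r}^TF_i^kA_{ij}\Xi_j}
\le\nrm{\FF_iF_i^kA_{ij}\FF_j^\flat\,\FF_j\Xi_j}
\le\nrm{\FF_iF_i^kA_{ij}\FF_j^\flat}.
\]

\subsection{Proof of (i)}
Suppose that $\mbf F\xi=\lambda\xi$ with $|\lambda|\ge1$ and a complex vector
$\xi=(\xi_{[1]},\ldots,\xi_{[M]})\ne0$. By the rank assumption, the numbers
$f_{j,q}^T\xi_{[j]}$, $j\in\MM$, $q\in1:\bar r_j$, are not all zero. Divide
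$\xi$ by one of largest modulus, so that all of them have modulus at most $1$
and $f_{i,r}^T\xi_{[i]}=1$ for some $i$ and $r$. Then
$\re(\lambda^{-k-1}\xi_{[j]})\in\Xset_j$ for all $j$ and all $k\ge0$. Since
$F_i/\lambda$ is Schur, block $i$ of the eigenvalue equation gives
\[
\xi_{[i]}=(\lambda I-F_i)^{-1}\sum_{j\in\NN_i}A_{ij}\xi_{[j]}
=\sum_{k=0}^\infty F_i^k\sum_{j\in\NN_i}A_{ij}\,\lambda^{-k-1}\xi_{[j]}.
\]
Taking real parts shows that $\re\xi_{[i]}\in\Sset_i$. But
$f_{i,r}^T\re\xi_{[i]}=1$, contrary to \eqref{eq:key}.

\subsection{Proof of (ii)}
Since $s_{i,r}<1$, \eqref{eq:L} holds for all small $\delta_i>0$. If
$z\in\Sset_i$ and $w\in\Wset_i$, then $w+F_iz$ is again of the form
\eqref{eq:series}. So $\Sset_i$ is RPI, and so is its closure, which therefore
contains $\underline\Zset_i$. Hence \eqref{eq:key} holds on
$\underline\Zset_i$. Any point of $\hXset_i\oplus\Zset_i(\delta_i)$ is
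$\hat x+z+\sigma$ with $\hat x\in\hXset_i$, $z\in\underline\Zset_i$ and
$\nrm\sigma\le\|\sigma\|_2<\delta_i$. For $\hat l_i\le\hat L_i$ and every $r$,
\[
f_{i,r}^T(\hat x+z+\sigma)
\le\hat l_i\nrm{f_{i,r}^T\hat\Xi_i}+s_{i,r}+\nrm{f_{i,r}^T}\delta_i\le1.
\]
This is \eqref{eq:stateincl}.

\subsection{Proof of (iii)}
For $v\in\Vset_i$, $z\in\Zset_i(\delta_i)$ and every $r$,
\[
h_{i,r}^T(v+K_iz)\le(1-l_{v_{i,r}})+l_{v_{i,r}}=1,
\]
which is \eqref{eq:inputincl}. The origin is interior to $\Vset_i$ by
\eqref{eq:beta}. Finally, $l_{v_{i,r}}\ge0$ because $0\in\Wset_i$, so the
points $F_i^kz$ lie in $\Zset_i(\delta_i)$ and tend to zero.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:exact}}\label{app:prop}

Appendix~\ref{app:main} uses $\alpha_i<1$ only to obtain $s_{i,r}<1$, which
proves the first assertion. For necessity, take $z_0\in\Zset_i(\delta_i)$ and
$w(k)\in\Wset_i$, $k\ge0$. By invariance,
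$F_i^tz_0+\sum_{k<t}F_i^kw(k)\in\Zset_i(\delta_i)$ for all $t$. Letting
$t\to\infty$ shows that $\Sset_i$ lies in the closure of $\Zset_i(\delta_i)$.
Maximizing term by term in \eqref{eq:series} gives
$\max_{z\in\Sset_i}f_{i,r}^Tz=s_{i,r}$. Thus \eqref{eq:stateincl} with
$\hat l_i>0$ implies
\[
s_{i,r}\le1-\hat l_i\nrm{f_{i,r}^T\hat\Xi_i}<1.
\]
The last assertion follows from the first two. \hfill$\blacksquare$

\end{document}
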